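# A Little Noise Can Make Wide ReLU Networks Linear: Minimum-Norm Interpolators Are Not Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplun, Malach, Nakkiran and Shalev-Shwartz (2022) proved that minimum-norm two-layer ReLU networks on the line are conditional samplers, and hence good teachers for distillation. They left the multivariate case open. We show that the sampler property fails in every dimension $d\ge2$, and that in high but fixed dimension the failure can be catastrophic. If a small fraction of the data lies on a line and carries a little label noise, the network becomes almost linear in all other directions, for every large sample size. As a result, for each $\epsilon>0$ there is a well-separated problem with random label noise of rate at most $\epsilon$ on which the clean test error stays above $1/2-\epsilon$. The high-dimensional results also hold for the maximum-margin network associated with gradient training, and for ensembles of any prescribed size.

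**Keywords:** Knowledge Distillation, Label Noise, Tempered Overfitting, Implicit Bias

## 1 Introduction

Networks that fit noisy labels exactly often pay only a moderate price for it. Nakkiran and Bansal (2020) observed that they make test mistakes at about the rate at which training labels were corrupted, and Mallinar et al. (2022) named such overfitting *tempered*. Kaplun et al. (2022) built a theory of distillation on this behavior. An algorithm whose predictions are distributed like the noisy labels is a *sampler*, and they proved that voting or distillation turns a sampler into a near-optimal classifier.

Their example of a neural sampler is the two-layer ReLU network of least weight norm that fits the data. On the line, its sign is the nearest-neighbour rule. Does it remain a sampler in higher dimension? If not, is it at least a good teacher?

Both answers are negative. Suppose that most inputs are Gaussian in $d-1$ coordinates, and that a small subpopulation varies only along the remaining coordinate. We call this subpopulation the *needle*. Fitting its noisy labels requires many neurons with very large weights. Tilting such a neuron slightly changes its norm only to second order, yet it moves the output off the needle by a constant. These tilts can memorize the entire rest of the sample, at a total price that is small and **does not grow with the sample size**. Learning a nonlinear feature would cost more, so the network never learns one.

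### 1.1 Our Contributions

**Noise Makes Wide Networks Linear. (Section 3)** We prove that the minimum-norm network is almost linear in the $d-1$ directions orthogonal to the needle. The labels off the needle may follow any law. The result covers every minimizer, both for exact interpolation and for margin maximization.

**Catastrophic Overfitting and Bad Teachers. (Section 3.1)** For arbitrarily small noise rates, we obtain distributions on which these networks have clean error at least nearly $1/2$, while the nearest-neighbour rule has error equal to the noise rate. So no tempered bound that depends only on the noise rate holds for these rules.

**Samplers Exist Only in One Dimension. (Section 4)** Already in the plane, noise leaks into regions whose labels are perfectly clean. This settles the question of Kaplun et al. in every dimension.

Our distributions put positive mass on a segment, and we make no claim about distributions with a bounded density. The results concern global minimizers, not arbitrary stationary points.

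### 1.2 Related Work

**Overfitting in Two-Layer Networks.** The closest works are Kornowski, Yehudai and Shamir (2023) and Joshi, Vardi and Srebro (2024). For a constant target, the first proves tempered overfitting when $d=1$ and benign overfitting when $d$ is roughly quadratic in the sample size or larger. It also shows that networks without biases can overfit catastrophically. The second studies univariate regression, where tall spikes make the square loss diverge although the absolute loss is tempered. We know of no earlier proof that minimum-norm two-layer networks with biases can stay near chance-level classification error, under small noise, as the sample size tends to infinity.

**Other Interpolating Rules.** Shortest programs (Manoj and Srebro, 2023) and minimal or random binary threshold networks (Harel et al., 2024) obey tempered bounds for essentially arbitrary input distributions. Madhow and Wang (2026) treat random interpolating ReLU networks with corrupted labels. Harmful overfitting is known in Sobolev spaces (Karhadkar et al., 2026), and catastrophic overfitting for some Nadaraya–Watson rules (Barzilai, Kornowski and Shamir, 2025).

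**Norms and Memorization.** We use the univariate theory of Savarese et al. (2019) and its version with penalized biases by Boursier and Flammarion (2023), and we reprove the quantitative form that we need. Ongie et al. (2020) describe the multivariate norm. Memorizing a group of points with a thin slab through them goes back to Baum (1988); see also Bubeck et al. (2020). Our new step is to build the slabs out of neurons that the noise has already paid for.

## 2 Minimum-Norm Networks and Noisy Needles

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with Bayes classifier $f^*$. The *clean error* of $f$ is $\Pr[\operatorname{sign}f(x)\ne f^*(x)]$. We use two definitions of Kaplun et al., both about the limit of large sample size $m$.

- An algorithm is a **sampler** if the law of (fresh input, predicted label), averaged over training sets, converges to $\mathcal D$ in total variation.
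- It is a **teacher** if, outside a set of inputs of vanishing mass, its more likely prediction is $f^*(x)$ and beats the other prediction in probability by at least $\gamma-o(1)$. Here $\gamma$ is the essential infimum of $|\mathbb E[y\mid x]|$.

If labels are flipped independently with probability $p<1/2$, a sampler or a teacher has expected clean error at most $p+o(1)$.

Let $\sigma(t)=\max(t,0)$ and $f(x)=\sum_j a_j\sigma(\langle w_j,x\rangle+b_j)+b_0$, with any finite number of neurons. We study two rules.

- **Minimum-norm interpolation** minimizes $\frac12\sum_j(a_j^2+|w_j|^2)$ subject to $f(x_i)=y_i$. This is the rule of Kaplun et al.
- **Maximum margin** sets $b_0=0$ and minimizes $\frac12\sum_j(a_j^2+|w_j|^2+b_j^2)$ subject to $y_if(x_i)\ge1$. Under convergence assumptions, this is the limit of gradient flow on very wide networks with the logistic loss (Chizat and Bach, 2020).

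For distinct inputs, minimizers exist by compactness and Carathéodory's theorem. Ties may be broken arbitrarily. Throughout, $c$ and $C$ are positive absolute constants, and $o(1)$ refers to $m\to\infty$ with the distribution fixed.

We write inputs as $x=(s,z)/\sqrt d$, with $s\in\mathbb R$ and $z\in\mathbb R^{d-1}$. This scaling will make typical inputs have norm close to one. A neuron takes the form $a\sigma(us+\langle v,z\rangle+b)$. After balancing the two layers by rescaling, each rule minimizes
$$\operatorname{cost}(f)=\sum|a|\sqrt{u^2+|v|^2+\kappa b^2},$$
where the sum is over neurons, $\kappa=0$ for interpolation, and $\kappa=1/d$ for maximum margin. The *excess* of a network is the cost saved by setting every $v$ to zero:
$$\operatorname{exc}(f)=\sum|a|\left(\sqrt{u^2+|v|^2+\kappa b^2}-\sqrt{u^2+\kappa b^2}\right).$$

### 2.1 The Needle

A *needle point* has $z=0$ and $s$ uniform on $[-1,2]$. Independently of $s$, its label is $-1$ with probability $p\in(0,1/2]$ and $+1$ otherwise. A *gap* is an interval between consecutive needle points of the sample. A gap $[t,t+g]$ whose end labels differ is a *ramp*. It contributes
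$$\pm\tfrac2g\left[\sigma(s-t)-\sigma(s-t-g)\right]\tag{1}$$
to the linear spline through the needle data.

**Lemma 1.** *Fix either rule. On an event whose probability tends to one with the number of needle points, there are a network $f_0$ that ignores $z$ and a number $Y\ge0$ such that:*

1. *$f_0$ satisfies the needle constraints and equals the linear spline on $[0,1]$. Each ramp in $[-1/2,3/2]$ is computed by its own two neurons, as in (1).*
2. *If $f$ satisfies the needle constraints and $\operatorname{cost}(f)\le\operatorname{cost}(f_0)+X$, then $\operatorname{exc}(f)\le X+Y$. Moreover, $f(s,0)\ge1/2$ on every gap that meets $[0,1]$, has two positive end labels, and is shorter than $1/(X+Y)$.*
3. *$Y=0$ if $\kappa=0$. In general, the expectation of $Y$ on this event is at most $C\kappa/p+\sqrt\kappa$.*

### 2.2 The Bulk

A *bulk point* has $s$ uniform on $[0,1]$ and, independently, $z\sim\nu$. Here $\nu$ is either the standard Gaussian on $\mathbb R^{d-1}$ or the uniform law on the sphere of radius $\sqrt{d-1}$. We write $\mu$ for the law of $(s,z)$. On the bulk, a network can be nonlinear in $z$ only to the extent that it has excess.

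**Lemma 2.** *Every network can be written as $f(s,z)=f(s,0)+\langle U(s),z\rangle+R(s,z)$ with $\|R\|_{L^1(\mu)}\le15\operatorname{exc}(f)$.*

Both lemmas are proved in Appendix A.

## 3 Noise Makes Wide Networks Linear

**Theorem 3.** *Let $d\ge C$. Let each example be a needle point with probability $\alpha\in(0,1)$ and a bulk point otherwise, where $\alpha^3p^2\ge d^{-1/5}$. Bulk labels may have any conditional law given the input. Let $f$ be the output of either rule on $m$ independent examples. Then*
$$f(s,z)=f(s,0)+\langle U(s),z\rangle+R(s,z),$$
*and there are events $G_m$ of probability $1-o(1)$ such that*
$$\mathbb E\left[\mathbf 1_{G_m}\|R\|_{L^1(\mu)}\right]\le Cd^{-1/5}.\tag{2}$$
*Moreover,*
$$\mathbb E\,\mu\{(s,z):f(s,z)+f(s,-z)\le0\}\le2p+Cd^{-1/5}+o(1).\tag{3}$$

By (3), the network almost never predicts $-1$ at both $(s,z)$ and $(s,-z)$. If the target is even in $z$, as the XOR target $\operatorname{sign}(z_1z_2)$ is, the network therefore misclassifies nearly half of the negative class or more. This happens even when every bulk label is correct.

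The main step is the following bound, which does not grow with $m$.

**Lemma 4.** *In the setting of Theorem 3, on an event of probability $1-o(1)$ there is a network that agrees with $f_0$ on the needle, fits every bulk label exactly, and has cost at most $\operatorname{cost}(f_0)+X$. Here $X\ge0$, and its expectation on this event is at most $Cd^{-1/5}$.*

We sketch the proof, which is given in Appendix B. Three consecutive needle points with alternating labels put a tent of width about $1/m$ into $f_0$. Its neurons have weight about $m$, so tilting it through an angle of about $1/m$ costs about $1/m$. A tilt has $d-1$ free parameters. We spend a few of them to pass the tent through a group of bulk points at exactly the required heights. We spend the others to make it miss every other bulk point. Only a small multiple of $m$ tents is needed, so the total cost is small.

### 3.1 Catastrophic Overfitting and Bad Teachers

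**Theorem 5.** *For every $\epsilon\in(0,1/2)$ and odd $k$ there are a dimension $d\le\operatorname{poly}(k/\epsilon)$ and a compactly supported distribution $\mathcal D$, with non-atomic inputs, such that:*

1. *The two Bayes classes are at positive distance and are separated with margin by a fixed two-layer ReLU network. Labels are flipped independently with a constant probability $p\le\epsilon$.*
2. *For both rules and all large $m$, the expected clean error is at least $1/2-\epsilon$. Neither rule is a sampler or a teacher for $\mathcal D$.*
3. *The same error bound holds for the majority vote of $k$ such networks, and for the average of their outputs. Their training sets may be independent or overlapping.*

The distribution is a negative cylinder around a positive needle. Its conditional label probability is Lipschitz on the support, so the nearest-neighbour rule is a sampler for it by the theorem of Kaplun et al. The noise alone causes the failure. Without it the maximum-margin network has bounded cost, and the standard Rademacher bound (Bach, 2017) sends its error to zero.

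A student that reproduces the ensemble's labels inherits its error. Note that the distribution depends on $k$. We do not determine the limit of majority votes as $k\to\infty$ on one fixed distribution.

## 4 Samplers Exist Only in One Dimension

Theorem 5 needs a large dimension, but the sampler property already fails in the plane. Take the needle together with a *clean segment*, on which $s$ is uniform on $[0,1]$, $z=1$, and the label is always $+1$. Weight the two parts so that a point with $s\in[0,1]$ lies on the clean segment with probability $p$. The Bayes classifier is constant.

**Theorem 6.** *For all sufficiently small $p>0$, minimum-norm interpolation on this distribution satisfies*
$$\liminf_{m\to\infty}\ \mathbb E\,\big|\{s\in[0,1]:f(s,1)<0\}\big|\ge cp.$$
*Hence for every $d\ge2$ there is a Lipschitz distribution on $\mathbb R^d\times\{\pm1\}$, with non-atomic inputs, for which this rule is not a sampler.*

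Each noisy needle label creates a trench that extends to the clean segment. The network pays to close the few trenches that hit a clean training point. In Appendix C we show that this budget is too small to close the others.

## Appendix A. Proofs for Section 2

### Proof of Lemma 1

A *run* is a maximal block of consecutive needle points with equal labels. With probability tending to one, both $[-1,-3/4]$ and $[7/4,2]$ contain ramps, and all gaps and runs have length below $1/10$. We work on this event.

**The network $f_0$.** For the margin rule, discard the needle points strictly to the left of the first ramp and strictly to the right of the last one. For interpolation, keep them all. Call the remaining points $t_1<\dots<t_J$, with labels $y_j$. Let $\beta_j$ be the slope of the spline on $[t_j,t_{j+1}]$, and put
$$f_0(s)=y_2-\beta_1\sigma(t_2-s)+\sum_{j=2}^{J-2}\beta_j\left[\sigma(s-t_j)-\sigma(s-t_{j+1})\right]+\beta_{J-1}\sigma(s-t_{J-1}).$$
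This is the spline, extended linearly at both ends. It satisfies the discarded margin constraints as well, which proves part 1.

For $1<j<J$, let $c_j=\beta_j-\beta_{j-1}$. Since the labels are $\pm1$, we have $|c_j|=|\beta_{j-1}|+|\beta_j|$ and $c_jy_j\le0$. Put $\rho(t)=\sqrt{1+\kappa t^2}$. The constant $y_2$ costs $\sqrt\kappa$, so
$$\operatorname{cost}(f_0)=\sqrt\kappa+\sum_{1<j<J}|c_j|\rho(t_j).$$

**A dual certificate.** Define a continuous function $\psi$ that is linear on each gap and vanishes outside $(t_1,t_J)$. On each run of $t_2,\dots,t_{J-1}$ with label $y$, let $\psi$ be $-y$ times a tangent line of $\rho$. If $\kappa=0$, the tangent is the constant $1$. Otherwise the run lies between two ramps, and we take the tangent at the end next to the shorter ramp.

The function $\rho$ is convex and $1$-Lipschitz, so on each run $1/2\le|\psi|\le\rho$. On every other gap in $[t_1,t_J]$, $\psi$ has a zero and has slope greater than one in absolute value. Hence $|\psi|\le\rho$ everywhere.

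Let $\lambda_j$ be the jump of $\psi'$ at $t_j$. For the margin rule, $\lambda_j=0$ in the interior of a run. At an endpoint of a ramp the steep slope dominates, and $\lambda_j$ has the sign of $y_j$. So for that rule $\lambda_jy_j\ge0$ for all $j$.

A neuron with $u\neq0$ changes the slope of $f(\cdot,0)$ by $a|u|$ at its *kink* $\tau=-b/u$. We call $|au|$ its *mass*. Two integrations by parts give, for every $f$ satisfying the needle constraints,
$$\sum a|u|\psi(\tau)=\sum_j\lambda_jf(t_j,0)\ \ge\ \sum_j\lambda_jy_j=\sum_jc_j\psi(t_j)=:\Psi.\tag{4}$$
For interpolation, (4) is an equality, and it holds for any choice of the values $\psi(t_2),\dots,\psi(t_{J-1})$.

Let $W=\sum\big(|au|\rho(\tau)-a|u|\psi(\tau)\big)$, a sum of nonnegative terms. Since $|au|\rho(\tau)=|a|\sqrt{u^2+\kappa b^2}$, we obtain
$$\operatorname{cost}(f)\ge\operatorname{exc}(f)+W+\Psi.$$
Define $Y=\operatorname{cost}(f_0)-\Psi\ge0$. Under the hypothesis of part 2, $\operatorname{exc}(f)+W\le X+Y$.

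Suppose that $f(\cdot,0)$ falls below $1/2$ in a gap of length $g$ that meets $[0,1]$ and has positive end labels. Its slope then rises by at least $1/g$ inside the gap. There $\psi\le0$, so $W\ge1/g$. This proves part 2.

**The size of $Y$.** If $\kappa=0$, then $c_j\psi(t_j)=|c_j|$ and $Y=0$. Otherwise, consider a run of length $\ell$ between ramps of lengths $g$ and $g'$. Only its end next to the longer ramp can contribute to $Y$. Since $\rho''\le\kappa$,
$$Y\le\sqrt\kappa+\kappa\sum_{\text{runs}}\frac{\ell^2}{\max(g,g')}.$$

Let $J_0$ be the number of needle points before discarding. The gaps are distributed as $3\xi_j/\sum_{i\le J_0+1}\xi_i$, where the $\xi_i$ are independent standard exponentials, independent of the labels. Add to our event the condition that the denominator is at least $J_0/2$.

We have $\mathbb E[1/\max(\xi_1,\xi_2)]<\infty$. So, given the labels, a run of $r$ points contributes at most $Cr(r-1)/J_0$ to the expectation of the sum. The sum of $r(r-1)$ over runs counts ordered pairs of points in a common run. Its mean is at most $2J_0\sum_{i\ge1}(1-p)^i\le2J_0/p$. Part 3 follows. ∎

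### Proof of Lemma 2

Take $U(s)=\sum a\,v\,\mathbf 1\{us+b>0\}$. One neuron contributes to $|R|$ at most
$$|a|\,|\langle v,z\rangle|\,\mathbf 1\{|us+b|\le|\langle v,z\rangle|\}.$$

Let $r=\sqrt{u^2+\kappa b^2}$. If $r>0$, then $\Pr_s[|us+b|\le t]\le5t/r$ for all $t\ge0$. Indeed, if $|b|\le2|u|$, the probability is at most $2t/|u|$ and $r\le\sqrt5|u|$. Otherwise $|us+b|\ge|b|/2\ge r/\sqrt5$ on $[0,1]$.

Since $\mathbb E\langle v,z\rangle^2=|v|^2$, the mean contribution is at most $5|a|\min(|v|,|v|^2/r)$. The excess of the neuron is
$$\frac{|a||v|^2}{\sqrt{r^2+|v|^2}+r}\ \ge\ \frac{|a|}3\min\left(|v|,\frac{|v|^2}r\right).\tag{5}$$
When $r=0$, read each minimum as $|v|$. Summing over neurons proves the lemma. ∎

## Appendix B. Proofs for Section 3

Put $d'=d-1$. For large $d$, both choices of $\nu$ have the following properties.

- **(P1)** For a unit vector $e$, the density of $\langle e,z\rangle$ at $t$ is at most $e^{-t^2/4}$.
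- **(P2)** If $P$ is an orthogonal projection of rank $r\ge d'/2$, then $\mathbb E(\sqrt{d'}/|Pz|)^6\le C$.

For the sphere, the density in (P1) is at most $(1-t^2/d')_+^{(d'-3)/2}$. The moment in (P2) is at most $d'^3/((r-2)(r-4)(r-6))$, by the formulas for negative moments of the chi-square and beta laws.

We also use Rosenthal's inequality. For independent centered variables $V_j$,
$$\mathbb E\Big(\sum_jV_j\Big)^6\le C\Big[\Big(\sum_j\mathbb EV_j^2\Big)^3+\sum_j\mathbb EV_j^6\Big].$$

### Proof of Lemma 4

Condition on the number $n$ of sample points with $s\in[0,1]$, which tends to infinity in probability. Sort these points by $s$. We may write
$$s_i=hT_i,\qquad T_i=\xi_1+\dots+\xi_i,\qquad h=1/T_{n+1},$$
with independent standard exponentials $\xi_i$. The types of the points (bulk, positive needle, negative needle) are i.i.d. and independent of the $\xi_i$. Each point is a needle point with probability at least $\alpha/3$.

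We build the network on the event of Lemma 1, intersected with $\{h\le2/n\}$ and with one further event from Step 2. Let $\delta\le1/4$ be a small absolute constant, fixed in Step 4.

**Step 1: Notches.** Fix a sign $\omega\in\{\pm1\}$. Call a triple of indices $(3j-2,3j-1,3j)$ a *notch* if it consists of needle points with labels $(-\omega,\omega,-\omega)$ and if $\xi_{3j-1},\xi_{3j}\in[\delta,2\delta]$. Distinct triples are notches independently, each with probability at least $c\alpha^3p^2$. Discard notches independently at random so that this probability becomes exactly $q=cd^{-1/5}$.

The two ramps of a notch add up to $\omega\Delta(s)$, where $\Delta$ is a tent of height $2$ supported on $[s_{3j-2},s_{3j}]$. No bulk point has its $s$-coordinate in this interval. In $f_0$, the tent is computed by four neurons, each of mass at most $2/(\delta h)$.

For $w\in\mathbb R^{d'}$, we *tilt* the notch by replacing $\Delta(s)$ with $\Delta(s-h\langle w,z\rangle)$. This changes nothing on the needle. It raises the cost by at most
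$$4\cdot\frac2{\delta h}\cdot\frac{h^2|w|^2}2=\frac{4h|w|^2}\delta.\tag{6}$$

For a bulk point $i$, let $r_i=y_i-f_0(s_i)\in[-2,2]$. We will choose tilts so that the tilted tents of sign $\omega$ have total height $\max(\omega r_i,0)$ at every bulk point $i$. Notches of the two signs use different neurons, so doing this for both signs fits all bulk labels.

**Step 2: Assigning points to notches.** Let $K=\lceil12/q\rceil$, which is at most $d'/2$ for large $d$. Call an interval $I\subseteq\{1,\dots,n\}$ *rich* if it contains at least $|I|/K$ notches. An interval of length $\ell\ge8$ contains at least $\ell/6$ of our triples. By Chernoff's bound, it fails to be rich with probability at most $e^{-q\ell/48}$.

Let $L_i$ be one more than the greatest length of a non-rich interval containing $i$. For $\ell\ge8$,
$$\Pr[L_i>\ell]\le\sum_{j\ge\ell}je^{-qj/48}.$$
Hence $\mathbb EL_i^4\le Cq^{-4}\log^4(2/q)\le Cq^{-6}$.

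With probability $1-o(1)$ the whole index set is rich, and we assume this. Let $N_i$ be the set of indices within distance $L_i$ of $i$. Every interval containing $N_i$ is rich. So for any index set $A$, the union $\bigcup_{i\in A}N_i$ splits into disjoint rich intervals and contains at least $|A|/K$ notches. By Hall's marriage theorem, we can assign each $i$ to a notch meeting $N_i$, with at most $K$ indices per notch. The assignment does not use the vectors $z_i$ or the bulk labels.

Let $D_i$ be the distance from $T_i$ to the $T$-value of the middle point of its notch. Then $D_i\le(L_i+1)M_i$, where $M_i=\max_{j\ne i}|T_j-T_i|/|j-i|$. Chernoff's bound and a union bound over $j$ give $\mathbb EM_i^4\le C$. By Cauchy–Schwarz, on our event,
$$\mathbb E(D_i+1)^2\le Cq^{-3}.\tag{7}$$

In the next two steps we condition on all $s$-coordinates, types and notches. The bulk pairs $(z_i,y_i)$ are then independent, with $z_i\sim\nu$. Fix a notch. Let $T$ be the $T$-value of its middle point, and let $A$ be the set of bulk indices assigned to it.

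**Step 3: Hitting the assigned points.** The tent takes every value in $[0,2]$. So for $i\in A$ there is a number $b_i$, with $|b_i|\le D_i+1$, such that
$$\Delta(s_i-hb_i)=\max(\omega r_i,0).$$

The vectors $(z_i)_{i\in A}$ are almost surely linearly independent. Let $(z_i^*)$ be their dual basis in their span, and put $w_0=\sum_{i\in A}b_iz_i^*$. Then $\langle w_0,z_i\rangle=b_i$. The number $1/|z_i^*|$ is the distance from $z_i$ to the span of the others, so (P2) gives $\mathbb E|z_i^*|^2\le C/d$. Therefore
$$\mathbb E|w_0|^2\le\frac{CK}d\sum_{i\in A}(D_i+1)^2.\tag{8}$$

**Step 4: Missing the other points.** Condition also on $(z_i,y_i)_{i\in A}$. Let $P$ project onto the orthogonal complement of these $z_i$. We seek $\zeta$ in the range of $P$ such that
$$|T_j-T-\langle w_0+\zeta,z_j\rangle|>2\delta\quad\text{for every bulk index }j\notin A.\tag{9}$$
The tent tilted by $w=w_0+\zeta$ then vanishes at all these points and keeps its values on $A$.

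Let $\Lambda\ge1$ be the least number such that, for all $r\ge\Lambda$, at most $8r$ indices $j$ satisfy $|T_j-T|\le r$. Put $Q_0=\Lambda+|w_0|$. For $Q\ge Q_0$, draw $\zeta$ uniformly from the sphere of radius $Q$ in the range of $P$.

Let $\pi_j$ be the probability over $\zeta$ that (9) fails at $j$, and let $H=\sum_j\pi_j$. If $H<1$, a suitable $\zeta$ of norm $Q$ exists. Each $\pi_j$ is a function of $z_j$ alone, so the $\pi_j$ are independent.

**Claim.** $\Pr[H\ge1]\le CQ^{-3}\log^3(2Q)$.

*Proof.* For $\ell\ge0$, shell $\ell$ consists of the indices with $\ell Q\le|T_j-T|<(\ell+1)Q$. It has at most $8(\ell+1)Q$ members. Since $Q\le|w_0+\zeta|\le2Q$, property (P1) gives, for $j$ in shell $\ell$,
$$\mathbb E\pi_j\le\frac{4\delta}Q\,e^{-(\ell-1)_+^2/16}.$$
Thus $\mathbb EH\le32\delta\sum_{\ell\ge0}(\ell+1)e^{-(\ell-1)_+^2/16}$. We fix $\delta$ so that this is at most $1/2$.

The same estimate shows that the shells with $\ell\ge C\log(2Q)$ contribute at most $Q^{-5}$ to $\mathbb EH$. The remaining shells hold at most $CQ\log(2Q)$ indices in total. Applying (P1) to the sphere from which $\zeta$ is drawn gives
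$$\pi_j\le\frac{\sqrt{d'}}{Q|Pz_j|}.$$
Using (P2) on the near shells and $\pi_j\le1$ on the far ones, we get
$$\sum_j\mathbb E\pi_j^a\le CQ^{1-a}\log(2Q)\qquad\text{for }a=2,6.$$
Rosenthal's inequality gives $\mathbb E(H-\mathbb EH)^6\le CQ^{-3}\log^3(2Q)$. Markov's inequality proves the claim. ∎

Try $Q=Q_0,2Q_0,4Q_0,\dots$ and stop at the first radius with $H<1$. By the claim, the search ends almost surely, and the final radius satisfies
$$\mathbb EQ^2\le Q_0^2+C\sum_{\ell\ge0}(2^{\ell+1}Q_0)^2\,\frac{\log^3(2^{\ell+1}Q_0)}{(2^\ell Q_0)^3}\le CQ_0^2.$$
So the chosen tilt obeys
$$\mathbb E|w|^2\le C(|w_0|^2+\Lambda^2).\tag{10}$$

**Step 5: The total cost.** Given that a fixed triple is a notch, the spacings outside it are still independent exponentials. The number of indices with $|T_j-T|\le r$ is therefore dominated by $3$ plus a Poisson variable of mean $2r$. Hence $\Lambda$ has an exponential tail, and its conditional second moment is at most $C$.

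The expected number of notches is at most $qn$. Summing (10) over notches and using (7) and (8), we find that on our event
$$\mathbb E\sum_{\text{notches}}|w|^2\le Cn\left(\frac{Kq^{-3}}d+q\right)\le Cnd^{-1/5}.$$
Finally, apply (6) with $h\le2/n$ and add the contributions of the two signs. ∎

### Proof of Theorem 3

The network of Lemma 4 is feasible, so every minimizer has cost at most $\operatorname{cost}(f_0)+X$. Lemmas 1 and 2 give $\|R\|_{L^1(\mu)}\le15(X+Y)$. The hypothesis implies $p\ge d^{-1/10}$, so $C\kappa/p+\sqrt\kappa\le Cd^{-1/2}$. This proves (2).

The variable $X+Y$ is bounded in probability, and the longest gap tends to zero in probability. By Lemma 1, with probability $1-o(1)$ we have $f(s,0)\ge1/2$ on all gaps in $[0,1]$ with two positive end labels. The rest of $[0,1]$ has expected length at most $2p+o(1)$.

If $f(s,0)\ge1/2$ and $f(s,z)+f(s,-z)\le0$, the linear terms cancel and
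$$|R(s,z)|+|R(s,-z)|\ge1.$$
By symmetry of $\nu$, such points have $\mu$-measure at most $2\|R\|_{L^1(\mu)}$. This proves (3). ∎

### Proof of Theorem 5

Take $\alpha=p=c\epsilon/k$ and $d=\lceil\max(C,p^{-25})\rceil$. Let $\nu$ be uniform on the sphere. Give bulk points the label $-1$, flipped with probability $p$. The network $1-2\|z\|_1/\sqrt{d'}$ equals $1$ on the needle and is at most $-1$ on the bulk. This proves part 1.

Consider $k$ trained networks, and let $B$ be the union of their sets in (3). The set $B$ is symmetric under $z\mapsto-z$, and $\mathbb E\mu(B)\le Ckp+o(1)$. No independence between the training sets is needed for this.

Let $(s,z)\notin B$. Each network has a positive sum of outputs over the two points $(s,\pm z)$. So the average network is positive at one of them. The two points also receive at least $k$ positive votes in total, so the majority is positive at one of them.

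In both cases the expected clean error is at least
$$\tfrac12(1-\alpha)\big(1-Ckp-o(1)\big).$$
The same argument applies to a single network. For small $c$ and large $m$, this exceeds $1/2-\epsilon/2$, which in turn exceeds $p$. Parts 2 and 3 follow. ∎

## Appendix C. Proofs for Section 4

### Proof of Theorem 6

Here $\kappa=0$, so $Y=0$ and $\operatorname{cost}(f_0)=\Psi$. We work throughout on events of probability $1-o(1)$.

**Step 1: The budget.** The *trench* of a negative run is the interval formed by the run and its two adjacent ramps. Whenever a trench contains the $s$-coordinate of a clean training point, replace each of its two ramps (1) by
$$\pm\tfrac2g\left[\sigma(s-t)-\sigma(s-t-g+gz)\right].$$
The new ramp is unchanged at $z=0$ and vanishes at $z=1$. It costs $(2/g)(\sqrt{1+g^2}-1)\le g$ more than the old one. The resulting network fits the whole sample. Let $X$ be its total added cost.

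Given that there are $J$ needle points, any two gap lengths satisfy $\mathbb E[gg']\le18/J^2$. A negative run of $r$ points has a trench of at most $2r$ gaps, and the expected number of negative points is $pJ$. So each clean point adds at most $72p/J$ to the expectation of $X$. With probability $1-o(1)$ there are at most $2pJ$ clean points. On our event, therefore,
$$\mathbb EX\le Cp^2.$$
By Lemma 1, every minimizer $f$ has $\operatorname{exc}(f)\le X$.

**Step 2: Many isolated trenches.** Sort the $n$ points with $s\in[0,1]$, and write $s_i=hT_i$ as in Appendix B. Let $L=\lceil1/p\rceil+3$. Call an index $i$ *isolated* if:

- point $i$ is a negative needle point;
- points $i-L-1$, $i-L$, $i-L+1$, $i-1$, $i+1$ and $i+2$ are positive needle points;
- among points $i-L+2,\dots,i-2$, none is negative and at least one is on the clean segment;
- $\xi_{i-L+1},\xi_i,\xi_{i+1}\in[1,2]$.

Away from the ends, each index is isolated with probability at least $cp$. These events have finite range of dependence. So with probability $1-o(1)$ there are at least $cp/h$ isolated indices. Their *windows* $[s_{i-L},s_{i+1}]$ are disjoint.

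**Claim.** The neurons of $f$ with kink in a given window have total mass at most $9/h$.

*Proof.* Set the values of $\psi$ to zero at the needle points in the window. At those points $\sum|c_j|\le8/h$. The modified $\psi$ vanishes on the window and is bounded by one. The equality case of (4) shows that the mass outside the window is at least $\Psi-8/h$. The total mass is at most $\Psi+X$, and $X\le1/h$ with probability $1-o(1)$. ∎

On $[s_{i-1},s_i]$, the mean slope of $f(\cdot,0)$ is at most $2/h$ in absolute value. By the claim, the slope there never exceeds $11/h$ in absolute value. Since $f(s_i,0)=-1$,
$$f(s,0)\le-3/4\quad\text{on }I_i=[s_i-h/44,\ s_i].$$
Call $i$ *repaired* if $f(s,1)\ge0$ for some $s\in I_i$.

**Step 3: Few trenches are repaired.** Let $F(s)=f(s,1)-f(s,0)$. For an isolated $i$, let $s'$ be the $s$-coordinate of a clean training point in its window. Lemma 1 gives $f(s',0)\ge1/2$, so $F(s')\le1/2$. If $i$ is repaired, then $F\ge3/4$ somewhere on $I_i$. Hence
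$$\int_{s'}^{s_i}|F'|\ge\frac14.\tag{11}$$

Neurons with $u=0$ do not contribute to $F'$. Consider another neuron, with mass $M=|au|$, shift $\theta=|v/u|$ and excess $e$. Its contribution to $F'$ has absolute value $M$ on an interval of length $\theta$ with one end at its kink, and is zero elsewhere. By (5), $e\ge\frac M3\min(\theta,\theta^2)$.

If $\theta>h$, the neuron contributes at most $M\min(\theta,1)\le3e/h$ to all the integrals (11) together.

If $\theta\le h$, it contributes to (11) only when its kink lies in the window of $i$. In that case it contributes at most
$$M\theta\le\frac{Mh}{100}+\frac{25M\theta^2}h\le\frac{Mh}{100}+\frac{75e}h.$$
By the claim, the terms $Mh/100$ add up to at most $0.09$ in each window.

Summing (11) over the repaired indices shows that their number is at most $75X/(0.16h)\le500X/h$.

**Step 4: Conclusion.** For every isolated index that is not repaired, $f(\cdot,1)<0$ on all of $I_i$. Therefore
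$$\big|\{s\in[0,1]:f(s,1)<0\}\big|\ge\frac{cp-500X}{44}.$$
The expected length is thus at least $(cp-Cp^2)/44-o(1)$, which gives the stated bound for small $p$. A sampler would have vanishing error on the clean segment, so the rule is not a sampler.

The conditional label probability is constant on each of two segments at positive distance, so the distribution is Lipschitz. For $d>2$, place it in a coordinate plane. The restriction of a minimizer to that plane is a minimizer of the planar problem, so the same bound holds. ∎
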